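# Recurrent Group Composition: How Gradient Flow Discovers Associativity

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a network that sees only the final product of a long sequence of group elements learn to compute that product one element at a time? Marchetti et al. (2026) constructed recurrent solutions of this *sequential group composition* task whose size does not depend on the length $k$, and left open whether training finds such solutions. We prove that it does, for multi-head bilinear recurrent networks with complex weights. The result holds for every finite group, every $k\ge2$, and one-hot or whitened encodings. From a small Gaussian initialization, training recruits one head per irreducible representation, turns that head into a copy of the representation, and converges to zero loss. Ordinary gradient flow succeeds with high probability using a number of heads independent of $k$. With a head-wise learning rate, one head per representation suffices almost surely. We make no alignment assumption and use no intermediate labels, curriculum or regularization. We also determine the order of learning and the behavior of the limiting network at every other length.

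## 1. Introduction

A long computation can often be carried out by repeating a short one. For a finite group $G$, the map

$$
(g_1,\dots,g_k)\in G^k\ \longmapsto\ g_1\cdots g_k\in G \tag{1}
$$

has exponentially many inputs, yet associativity reduces it to a single update rule. A learner that receives only input-output pairs of (1) never sees this rule applied. It has to invent both the intermediate states and their update.

Marchetti et al. (2026) proposed (1) as a model of learning from sequences. Within the Alternating Gradient Flows (AGF) approximation, and assuming that neurons stay aligned, they showed that exponentially wide two-layer networks acquire the irreducible representations (irreps) of $G$ one by one. They also constructed small recurrent solutions, and posed a dynamical theory of recurrent and deep networks as an open challenge.

This paper gives such a theory for recurrent networks whose state is updated by an input-dependent matrix. The mechanism is a symmetry that is present only near the origin. While a head with $m\times m$ states is small, its dynamics for an $n$-dimensional irrep are invariant under all unitary maps of $\mathbb C^n\otimes\mathbb C^m$. Training collapses the head onto one vector of this space, and the symmetry makes that vector uniformly random. When $m\ge n$, a random vector is a full-rank $n\times m$ matrix, so it embeds the *whole* irrep in the hidden space. The following drop in the loss turns this embedding into an isometry.

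**Our contributions.**

1. **Global convergence (Section 4.1).** We prove that training from vanishing initialization reaches zero loss, at a size independent of $k$, for every finite group.
2. **Exact feature learning (Section 4.2).** We classify the stable escape directions, solve the dynamics of each drop, and prove that the true flow follows the resulting staircase. Alignment is a conclusion of the analysis.
3. **Order, extrapolation and size (Section 5).** We derive the activation times, show that the learned states track the product at all lengths, and show that our condition on the head size is sharp.

Our architecture is bilinear, and differs from the quadratic Elman network of Marchetti et al. Section 6 discusses this and the other limits of the result.

## 2. Related Work

Three lines of research bear on our question. They ask which features trained networks contain, how training produces them, and what recurrent models can compute.

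**Mechanistic interpretability.** Fourier features were found in networks trained on modular addition and on binary group composition (Nanda et al., 2023; Chughtai et al., 2023). For two-layer networks with $k=2$, in a small-logit regime, He et al. (2026) prove that each neuron converges to a rank-one feature of a single irrep. Like them, we classify critical points and invoke saddle avoidance. In our setting the weights are tied across $k$ steps, and one rank-one feature carries an entire irrep.

**Learning dynamics.** Escape from the origin in homogeneous models is studied by Jacot et al. (2021) and Kumar & Haupt (2025). The division into utility maximization and cost minimization is due to Kunin et al. (2025). The closest rigorous result is by Yarotsky et al. (2026). They obtain the full limiting trajectory for CP factorization of diagonal tensors, including modular addition with complex weights, as a greedy matching of activation clocks. Our limiting process has the same form. Their proof covers one-dimensional sectors, whereas a higher-dimensional irrep contributes a tensor whose rank is exponential in $k$.

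**Recurrent computation.** Bilinear recurrent networks are equivalent to weighted automata and admit spectral learning algorithms (Rabusseau et al., 2019). Non-commuting, input-dependent transitions allow them to track groups (Merrill et al., 2024). Shikder et al. (2026) characterize the groups that such memories can track and train them experimentally on final answers. Kunin et al. (2026) construct irrep-based recurrent networks for path integration. Convergence guarantees exist for linear dynamical systems (Hardt et al., 2018), for the kernel regime (Allen-Zhu et al., 2019), and for transformers that compose permutations with chain-of-thought or easy-to-hard data (Huang et al., 2025; Wang et al., 2025). We know of no earlier proof that gradient training solves (1) for non-Abelian groups from final answers at one length, with size independent of that length.

## 3. A Recurrent Network for Group Composition

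### 3.1 Harmonic Analysis of the Encoding

Let $\mathcal I(G)$ be the set of unitary irreps of $G$ up to isomorphism, with dimensions $n_\rho$. A nonzero vector $x\in\mathbb R^{G}$ encodes $g$ by $x_g[h]=x[gh]$. Its Fourier coefficients and components are

$$
\widehat x[\rho]=\sum_g\rho(g)^\dagger x[g],\qquad x^\rho[g]=\frac{n_\rho}{|G|}\operatorname{Tr}\big(\widehat x[\rho]\rho(g)\big),\qquad x=\sum_\rho x^\rho .
$$

**Definition 3.1.** The encoding is *isotropic* if every $\widehat x[\rho]$ is a scalar multiple of a unitary matrix.

We assume this throughout. It covers one-hot encodings, centered or not, and all encodings of Abelian groups. Any encoding whose coefficients are invertible or zero becomes isotropic after whitening. Put

$$
\mathcal J=\{\rho:\widehat x[\rho]\neq0\},\qquad R=|\mathcal J|,\qquad c_\rho=\frac{\|\widehat x[\rho]\|_{\rm op}}{\sqrt{|G|}},\qquad \kappa_\rho=c_\rho^{\,k+1}n_\rho^{(1-k)/2}.
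$$

Unmarked norms are Euclidean or Frobenius.

### 3.2 Architecture and Training

The network has $H$ heads. Head $i$ has parameters $\theta_i=(W_i[h],V_i[h])_{h\in G}$, all complex $m\times m$ matrices. It computes

$$
M_i(g)=\sum_hx_g[h]\,W_i[h],\qquad S_i^{(0)}=I,\qquad S_i^{(l)}=S_i^{(l-1)}M_i(g_l). \tag{2}
$$

With $\Theta=(\theta_1,\dots,\theta_H)$, the output and the loss are

$$
f(x_{\mathbf g};\Theta)[h]=\sum_{i}\operatorname{Tr}\big(V_i[h]S_i^{(k)}\big),\qquad
\mathcal L(\Theta)=\frac1{2|G|^k}\sum_{\mathbf g\in G^k}\|x_{g_1\cdots g_k}-f(x_{\mathbf g};\Theta)\|^2. \tag{3}
$$

The architecture does not use the group law. For $m=1$, a head is a sigma-pi-sigma unit with tied input weights. For any $m$, it can be evaluated in $k$ sequential steps or in a tree of depth $\lceil\log_2k\rceil$.

Fix $0\le p<k-1$ and put $\nu=k-1-p$. All parameters are trained together by

$$
\dot\theta_i=-\|\theta_i\|^{-p}\,\nabla_{\theta_i}\mathcal L,\qquad \Theta(0)=\alpha Z, \tag{4}
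$$

where $Z$ has independent complex Gaussian entries of variance one. Gradients refer to real and imaginary parts. Since $k-p>1$, the vector field is $C^1$ when its $i$th component is set to zero at $\theta_i=0$. The case $p=0$ is ordinary gradient flow. The case $p>0$ is a weaker form of the neuron-wise rate of Marchetti et al., whose exponent is $k-1$.

**Definition 3.2.** A head is *$\rho$-exact* with *gain* $\zeta\ne0$ if, for some isometry $\iota:\mathbb C^{n_\rho}\to\mathbb C^m$,

$$
M(g)=\zeta\,\iota\rho(g)\iota^\dagger,\qquad V[h]=\zeta^{-k}\frac{n_\rho}{|G|}\,\iota\rho(h)\widehat x[\rho]\iota^\dagger. \tag{5}
$$

Such a head holds $\zeta^l\iota\rho(g_1\cdots g_l)\iota^\dagger$ after $l$ steps, and it outputs $x^\rho_{g_1\cdots g_k}$.

## 4. Exact Feature Learning Dynamics

### 4.1 Training Finds the Associative Solution

**Definition 4.1.** Training *solves the task stepwise* from $Z$ if there are an ordering $\rho_1,\dots,\rho_R$ of $\mathcal J$, distinct heads $i_1,\dots,i_R$, times $0=s_0<s_1<\dots<s_R<s_{R+1}=\infty$, and points $\Theta^0=0,\Theta^1,\dots,\Theta^R$ such that:

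1. $\Theta^q$ is obtained from $\Theta^{q-1}$ by replacing head $i_q$ with a $\rho_q$-exact head.
2. For $s_q<s<s_{q+1}$, we have $\Theta(\alpha^{-\nu}s)\to\Theta^q$ as $\alpha\to0$.
3. For every sufficiently small $\alpha>0$, $\Theta(t)$ converges as $t\to\infty$ to a point of zero loss. This point tends to $\Theta^R$ as $\alpha\to0$.

**Theorem 4.2.** *Let $G$ be any finite group, let $x$ be isotropic, let $k\ge2$, and let $m\ge\max_{\rho\in\mathcal J}n_\rho$.*

*(a) Let $p=0$. For every $\delta>0$ there is $H_0=H_0(G,m,\delta)$, independent of $k$ and $x$, such that for $H\ge H_0$ training solves the task stepwise with probability at least $1-\delta$.*

*(b) Let $0<p<k-1$. For $H\ge R$, training solves the task stepwise almost surely.*

For example, take $G=A_5$, whose word problem is $\mathrm{NC}^1$-complete (Barrington, 1989), with a centered one-hot encoding. By (b), four heads with $5\times5$ states learn the task at any given length.

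### 4.2 Learning One Irrep per Head

**The loss in Fourier coordinates.** A *letter* is a triple $(\rho,a,b)$ with $\rho\in\mathcal I(G)$ and $1\le a,b\le n_\rho$. A *word* is a sequence $w=(w_0,\dots,w_k)$ of letters. A *$\rho$-cycle* is a word of the form

$$
(\rho,a_0,a_1),(\rho,a_1,a_2),\dots,(\rho,a_k,a_0).
$$

Let $y_w=c_\rho n_\rho^{(1-k)/2}$ on $\rho$-cycles, and $y_w=0$ on all other words. Let $c_w$ be the product of $c_\rho$ over the irreps of $w_1,\dots,w_k$.

**Lemma 4.3.** *After a unitary change of coordinates, a head consists of pairs $\theta_\rho=(A_\rho,D_\rho)$ of operators on $\mathbb C^{n_\rho}\otimes\mathbb C^m$, with $m\times m$ blocks $A_{\rho ab}$ and $D_{\rho ab}$. Define*

$$
\phi_w(\theta)=c_w\operatorname{Tr}(D_{w_0}A_{w_1}\cdots A_{w_k}),\qquad\Phi=\sum_i\phi(\theta_i),\qquad U(A,D)=\operatorname{Re}\operatorname{Tr}(DA^k).
$$

*Then*

$$
\mathcal L=\tfrac12\|y-\Phi\|^2=\tfrac12\|x\|^2-\sum_{i,\rho}\kappa_\rho U(\theta_{i,\rho})+\tfrac12\|\Phi\|^2. \tag{6}
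$$

Near the origin the last term is negligible. The utility $U$ does not distinguish the irrep index from the hidden index, which is the symmetry described in Section 1.

**Utility maximization.** For $|\omega|=1$ and a unit vector $v$, put

$$
\xi(\omega,v)=(k+1)^{-1/2}\big(\sqrt k\,\omega\,vv^\dagger,\ \omega^{-k}vv^\dagger\big). \tag{7}
$$

**Theorem 4.4.** *The maximizers of $U$ on the unit sphere are the points (7), with value $u_*=k^{k/2}(k+1)^{-(k+1)/2}<1$. From a standard Gaussian point $z$, the flow $\dot z=\nabla U$ almost surely blows up at a finite time $\tau(z)$, and its direction converges to some $\xi(\omega,v)$. The line spanned by $v$ is uniformly distributed.*

**Cost minimization.** Since $m\ge n_\rho$, the vector $v$ almost surely has rank $n_\rho$ as a matrix. By the singular value decomposition, in a suitable orthonormal basis for $\rho$,

$$
v=\sum_av_a\,\mathbf e_a\otimes u_a,
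$$

with all $v_a>0$ and orthonormal $u_a\in\mathbb C^m$. Let $E$ be the real subspace of heads whose only nonzero component is

$$
A_{\rho ab}=\omega\,\pi_{ab}\,u_au_b^\dagger,\qquad D_{\rho ab}=\omega^{-k}\pi'_{ab}\,u_au_b^\dagger,\qquad\pi_{ab},\pi'_{ab}\in\mathbb R. \tag{8}
$$

The point $\xi=\xi(\omega,v)$ lies in $E$ and has positive coordinates. For a set $\mathcal P$ of irreps, let $y^{\mathcal P}$ be the restriction of $y$ to their cycles.

**Theorem 4.5.** *Let $\rho\in\mathcal P\cap\mathcal J$ and $\ell(\theta)=\frac12\|y^{\mathcal P}-\phi(\theta)\|^2$. Then $\nabla\ell(\theta)\in E$ for $\theta\in E$. Consider a solution of $\dot\theta=-\|\theta\|^{-p}\nabla\ell$ in $E$ that tends to $0$ with direction $\xi$ as $t\to-\infty$. It has finite forward length and converges to a point that depends only on $\xi$ and $E$. This point is a $\rho$-exact head with gain*

$$
\zeta=\omega\big(\sqrt k\,n_\rho c_\rho^2\big)^{1/(k+1)}.
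$$

**Inductive step.** After $q$ activations, let $\mathcal A$ be the active heads, $\mathcal D$ the dormant heads, and $\mathcal P=\mathcal I(G)\setminus\{\rho_1,\dots,\rho_q\}$ the pending irreps. The *limiting process* starts at $z_i(0)=Z_i$ and follows

$$
\frac{dz_i}{ds}=\|z_i\|^{-p}\nabla\mathcal U(z_i)\quad(i\in\mathcal D),\qquad\mathcal U(z)=\sum_{\sigma\in\mathcal P}\kappa_\sigma U(z_\sigma). \tag{9}
$$

The first component to blow up determines $s_{q+1}$, $i_{q+1}$ and $\rho_{q+1}$. We remove that head from $\mathcal D$ and that irrep from $\mathcal P$, and continue.

It remains to show that (4) follows this process. The difficulty is that an active head may have unused hidden dimensions, so it need not be a stable minimum. We control these dimensions by counting how often each irrep occurs in a word. Appendix B proves Theorems 4.4 and 4.5, and Appendix C proves Theorem 4.2.

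## 5. Benefits of Recurrence: What the Trained Network Computes

### 5.1 Irreps Are Learned in Order of Their Score

Let $s(\rho)$ be the activation time of $\rho$ in the limiting process.

**Corollary 5.1.** *Let $p=0$ and fix $k$. As $H\to\infty$,*

$$
s(\rho)\,(k^2-1)\,u_*\,\kappa_\rho\,(\log H)^{(k-1)/2}\to1\quad\text{in probability.}
$$

*In particular, irreps with distinct scores $\|\widehat x[\rho]\|_{\rm op}^{k+1}n_\rho^{-(k-1)/2}$ are learned in decreasing order of score, with probability tending to one.*

This is the score that Marchetti et al. obtained for two-layer networks, without the factor that accounts for real weights. Recurrence preserves the order of learning while replacing exponentially many neurons with one head.

### 5.2 States Extrapolate up to One Scalar per Head

**Corollary 5.2.** *At $\Theta^R$, the output on every sequence of every length $l$ is*

$$
\sum_{\rho\in\mathcal J}\zeta_\rho^{\,l-k}\,x^\rho_{g_1\cdots g_l}.
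$$

*The phases of the gains $\zeta_\rho$ produced by the limiting process are independent and uniform.*

At any length $l\ne k$, the expected loss is therefore $\frac12\sum_\rho\|x^\rho\|^2(1+|\zeta_\rho|^{2(l-k)})$, which is worse than predicting zero. Nevertheless, the states have learned the group law. Replacing $(W,V)$ by $(W/\zeta,\zeta^kV)$ in each active head leaves the training loss unchanged and makes the network exact at all lengths.

### 5.3 Limits of Small Heads

**Proposition 5.3.** *If $m<n_\rho$ for some $\rho\in\mathcal J$, then zero loss requires $H\ge(n_\rho/m)^k$.*

This is the standard rank argument for iterated matrix multiplication (Nisan & Wigderson, 1996). It shows that training succeeds at every head size for which a solution of length-independent size exists. The proofs for this section are in Appendix D.

## 6. Discussion

We asked whether training can discover the associative solution from final answers alone. For bilinear recurrent heads it can. Utility maximization selects a random embedding of an irrep, cost minimization makes it exact, and the two phases repeat until the loss vanishes.

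**Limitations.** We use complex weights, separate heads, isotropic encodings and the population loss. The dense quadratic Elman network remains open. The network size is independent of $k$, but the admissible initialization scale and the training time depend on $k$, and we claim no polynomial bound on time or samples. The constant $H_0$ comes from a Gaussian tail event and is very large. We do not know whether $H=R$ suffices when $p=0$.

**From finite to compact groups.** The group enters the proof only through Lemma 4.3. That lemma also holds for a compact group with Haar-distributed inputs, when the isotropic encoding and the weights are supported on finitely many irreps. Theorem 4.2 therefore covers, for example, the composition of uniformly random rotations of space.

**From heads to dense networks.** Theorem 4.4 already describes the first escape of a single large head. Later escapes within that head would interact with the irreps it has learned. Understanding this interaction would show whether block-diagonal structure must emerge when the architecture does not supply it.

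## Appendix A. Background and Fourier Coordinates

We use two published results.

- *Gradient inequality* (Łojasiewicz, 1984). Let $F$ be real analytic on a Euclidean space or a sphere. Near any point $z_0$, we have $\|\nabla F\|\ge c|F-F(z_0)|^\vartheta$ for some $c>0$ and $\vartheta\in[\frac12,1)$. Bounded gradient trajectories of $F$ have finite length and converge to critical points.
- *Saddle avoidance* (Bah et al., 2022, Section 6.2). For a smooth function on a sphere, consider the initial points from which gradient ascent converges to a critical point whose Riemannian Hessian has a positive eigenvalue. These points form a null set.

**Proof of Lemma 4.3.** Write $\widehat x[\rho]=\sqrt{|G|}\,c_\rho O_\rho$ with $O_\rho$ unitary, and define

$$
\psi_{\rho ab}(g)=\sqrt{n_\rho}\,\rho(g)_{ab},\qquad e_{\rho ab}[h]=\sqrt{n_\rho/|G|}\,(\rho(h)O_\rho)_{ba}.
$$

By Schur orthogonality, the $\psi$ are orthonormal for the uniform probability measure on $G$, and the $e$ form an orthonormal basis of $\mathbb C^G$. Fourier inversion gives $x_g=\sum c_\rho\psi_{\rho ab}(g)e_{\rho ab}$. Define unitary coordinates by

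$$
A_{\rho ab}=\sum_he_{\rho ab}[h]W[h],\qquad V[h]=\sum_{\rho,a,b}e_{\rho ba}[h]D_{\rho ab}.
$$

Then $M(g)=\sum c_\rho\psi_{\rho ab}(g)A_{\rho ab}$.

To a word with $w_0=(\rho,a,b)$, attach the function $e_{\rho ba}\prod_{l=1}^k\psi_{w_l}(g_l)$. These functions form an orthonormal basis. The coefficients of $f$ in this basis are $\Phi_w$. Expanding $\rho(g_1\cdots g_k)=\rho(g_1)\cdots\rho(g_k)$ shows that the coefficients of the target are $y_w$. Finally, the sum of $\phi_w$ over $\rho$-cycles is $c_\rho^k\operatorname{Tr}(D_\rho A_\rho^k)$, which gives (6). ∎

The components $Z_{i,\rho}$ are thus independent standard Gaussians. Replacing $\rho$ by $Q\rho Q^\dagger$, with $Q$ unitary, conjugates both $A_\rho$ and $D_\rho$ by $\overline Q\otimes I$. This justifies the choice of basis in (8).

## Appendix B. Proofs of Feature Learning in a Single Head

### B.1 Utility Maximization

**Lemma B.1.** *A critical point of $U$ on the unit sphere with $U>0$ and negative semidefinite Riemannian Hessian has the form (7).*

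*Proof.* Rescale the point $z=(A,D)$ so that $\nabla U(z)=z$. The second-order condition becomes $\nabla^2U(\eta,\eta)\le\|\eta\|^2$ for $\eta$ orthogonal to $z$. In this proof, $\perp$ refers to the complex inner product $\langle X,Y\rangle=\operatorname{Tr}(X^\dagger Y)$.

Put $B=D^\dagger$ and $T(X)=\sum_{j=0}^{k-1}A^jXA^{k-1-j}$. The critical point equations give

$$
B=A^k,\qquad T^\dagger B=A,\qquad TA=kB.
$$

Hence $\|A\|^2=k\|B\|^2$, $T$ maps $A^\perp$ into $B^\perp$, and $T^\dagger$ maps $B^\perp$ into $A^\perp$.

*Both restrictions are contractions.* Let $X\perp A$ and $Y\perp B$. Apply the second-order condition to $(X,Y^\dagger)$ and to $(\mathrm iX,-\mathrm iY^\dagger)$, and average. The terms of the Hessian that are quadratic in $X$ cancel, leaving

$$
2\operatorname{Re}\langle Y,TX\rangle\le\|X\|^2+\|Y\|^2.
$$

Taking $Y=TX$, or $X=T^\dagger Y$, proves the claim.

*A commutator identity.* Telescoping gives $[A^\dagger,T^\dagger B]=[(A^\dagger)^k,B]$. Thus $K:=[A^\dagger,A]=[B^\dagger,B]$. Every square matrix $Q$ satisfies

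$$
\tfrac12\|[Q^\dagger,Q]\|^2=\operatorname{Tr}(Q^\dagger Q[Q^\dagger,Q])=\|QQ^\dagger\|^2-\|Q^2\|^2.
$$

Applying this to $A$ and to $B$, we get

$$
\|AA^\dagger\|^2-\|A^2\|^2=\tfrac12\|K\|^2=\operatorname{Tr}(B^\dagger BK)=\|BA^\dagger\|^2-\|BA\|^2.
$$

*Two test directions.* Choose $\mu\in\mathbb C$ so that $X=A^2-\mu A\perp A$. Then $TX=k(BA-\mu B)\perp B$, so $\langle B,BA\rangle=\mu\|B\|^2$. Taking complex conjugates shows that $Y=BA^\dagger-\bar\mu B\perp B$. Moreover, $T^\dagger Y=AA^\dagger-\bar\mu A\perp A$. By Pythagoras and the commutator identity,

$$
\|T^\dagger Y\|^2=\|X\|^2+\tfrac12\|K\|^2,\qquad\|Y\|^2=k^{-2}\|TX\|^2+\tfrac12\|K\|^2.
$$

The two contraction bounds now give $\|X\|\le\|TX\|/k\le\|X\|/k$. Therefore $A^2=\mu A$.

*Conclusion.* We have $B=\mu^{k-1}A$, so $|\mu|^{2k-2}=1/k$ and $K=K/k$. Thus $A$ is normal, and $A=\mu P$ for an orthogonal projector $P$. On matrices $X'=PX'P$, the map $T$ multiplies norms by $\sqrt k>1$. No nonzero such matrix can be orthogonal to $A$, so $P$ has rank one. Normalizing gives (7). ∎

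**Proof of Theorem 4.4.** Lemma B.1 applies to every global maximizer, and all points (7) have value $u_*$. This proves the first claim.

Along the flow, $\dot U=\|\nabla U\|^2$ and $\frac d{dt}\|z\|^2=2(k+1)U$. Let $\Omega$ be the set of points in a closed ball about $0$ whose forward orbit always has $U\le0$. Such orbits stay in the ball, so $\Omega$ is closed and forward invariant.

Since $U$ is the real part of a holomorphic function, it is harmonic, and its gradient flow preserves volume. The time-one map $\varphi$ therefore sends $\Omega$ onto itself up to a null set, and $\int_\Omega(U\circ\varphi-U)=0$. The integrand is positive off the critical set of $U$, which is null. Hence $\Omega$ is null, and almost every orbit reaches $U>0$.

In the time $d\tilde t=\|z\|^{k-1}dt$, the direction $\hat z=z/\|z\|$ follows spherical gradient ascent. So $U(\hat z)$ is nondecreasing. Also $\frac d{dt}\|z\|^{1-k}=-(k^2-1)U(\hat z)$. This proves blow-up in finite time, with

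$$
\frac{\|z\|^{1-k}}{(k^2-1)u_*}\le\tau(z)\le\frac{\|z\|^{1-k}}{(k^2-1)U(\hat z)}, \tag{10}
$$

where the upper bound requires $U(z)>0$.

Blow-up corresponds to $\tilde t\to\infty$, since $d\log\|z\|/d\tilde t$ is bounded. By Appendix A and Lemma B.1, $\hat z$ almost surely converges to a point (7). Simultaneous unitary conjugation of $A$ and $D$ preserves the flow and the Gaussian law. The law of $vv^\dagger$ is therefore unitarily invariant. ∎

### B.2 Cost Minimization

The proof combines an entropy potential, as in mirror-descent analyses of diagonal networks (Woodworth et al., 2020), with balancedness laws (Du et al., 2018).

**Proof of Theorem 4.5.** *Invariance.* On $E$, the coefficient $\phi_w$ vanishes unless $w$ is a $\rho$-cycle. On such a cycle,

$$
\phi_w=c_\rho^k\,\pi'_{a_0a_1}\pi_{a_1a_2}\cdots\pi_{a_ka_0}.
$$

The residual is thus real and supported on cycles. Cycles of other irreps contribute no gradient, because all their factors vanish. In a $\rho$-cycle, the cyclic product of all factors except one $A_{\rho ab}$ is a real multiple of $\omega^{-1}u_bu_a^\dagger$. Its adjoint has the form (8). The same holds for $D_{\rho ab}$. Hence $\nabla\ell\in E$.

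*Convergence.* Reparametrize time to remove the factor $\|\theta\|^{-p}$. Write $\pi_e$ for any of the $2n_\rho^2$ orthonormal coordinates of $E$, and $\bar y>0$ for the common target value on $\rho$-cycles. Then

$$
\dot\pi_e=\sum_w(\bar y-\phi_w)\,\partial_e\phi_w .
$$

All coordinates are positive at early times. They remain positive, because $\dot\pi_e\ge-C\pi_e$ on bounded parts of the positive orthant.

Choose a positive point $\pi^*$ at which all $\phi_w=\bar y$, and put $\Psi=\sum_e\pi_e^2\big(\log(\pi_e/\pi_e^*)-\frac12\big)$. Since each $\phi_w$ is a monomial,

$$
\dot\Psi=-2\sum_w\phi_w\,(\phi_w-\bar y)\log(\phi_w/\bar y)\le0.
$$

The function $\Psi$ is coercive. The orbit is therefore bounded, has finite length, and converges to a critical point.

Suppose that $\pi_e\to0$. Then $\phi_w\to0$ for every cycle containing $e$, so eventually $\dot\pi_e\ge0$, a contradiction. The limit is thus positive, and returning to the original time does not affect convergence. At a positive critical point the expression for $\dot\Psi$ vanishes, which forces $\phi_w=\bar y$ on every cycle.

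*The limit.* Varying $a_k$ shows that $\pi_{ab}\pi_{bc}$ does not depend on $b$. Taking $b=a$ and $b=c$ shows that all $\pi_{aa}$ equal one number $\bar\pi$. With $t_a=\pi_{a1}$, it follows that $\pi_{ab}=\bar\pi\,t_a/t_b$, and then $\pi'_{ab}=\bar\pi'\,t_a/t_b$ for some $\bar\pi'$.

The loss is unchanged when both $(a,b)$ coordinates are multiplied by $\lambda_a/\lambda_b$, and when $(\pi,\pi')$ is replaced by $(\lambda\pi,\lambda^{-k}\pi')$. So the flow conserves

$$
\sum_b\big(\pi_{ab}^2+\pi_{ab}'^2-\pi_{ba}^2-\pi_{ba}'^2\big)\quad\text{for each }a,\qquad\text{and}\qquad\|\pi\|^2-k\|\pi'\|^2.
$$

These quantities vanish because the orbit comes from $0$. Choosing $a$ with $t_a$ maximal shows that all $t_a$ are equal. The last quantity gives $\bar\pi=\sqrt k\,\bar\pi'$. Together with $c_\rho^k\bar\pi'\bar\pi^k=\bar y$, this determines the limit. The coordinate formulas of Appendix A give (5), with $\iota=(u_1,\dots,u_{n_\rho})$ and $\zeta=\omega c_\rho\sqrt{n_\rho}\,\bar\pi$, which is the stated gain. ∎

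## Appendix C. Proof of Global Convergence (Theorem 4.2)

### C.1 The Limiting Process

**Lemma C.1.** *If $H\ge R$, then almost surely (9) has $R$ activations. At each, exactly one component blows up. Its direction tends to a point (7) with $v$ of full rank.*

*Proof.* Almost surely, Theorem 4.4 applies to every $Z_{i,\sigma}$ with $\sigma\in\mathcal J$, and gives a full-rank $v$. The numbers $\tau(Z_{i,\sigma})/\kappa_\sigma$ are independent. They have no atoms, because $\tau$ is homogeneous of nonzero degree. So they are almost surely distinct.

A pending component $z_{i,\sigma}(s)$ is the utility orbit of $Z_{i,\sigma}$ at time $\kappa_\sigma\int_0^s\|z_i\|^{-p}$. Hence, within one head, exactly one component blows up first. It does so at finite $s$, since $\frac d{ds}\|z_i\|^{-\nu}=-\nu(k+1)\mathcal U(\hat z_i)$ has a negative limit.

To exclude ties between heads, fix a candidate list of the first $q$ activated heads and condition on their initial values. On the event that the list is correct, these values determine the first $q$ times and irreps. For any other head, $z_i(s_q)$ is then the image of $Z_i$ under a fixed diffeomorphism between open sets. Its remaining lifetime is homogeneous of degree $-\nu$ in $z_i(s_q)$, so each finite level set is null. By independence, two heads tie with probability zero. ∎

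For $p=0$ we need a further event. For $\rho\in\mathcal J$, let $j(\rho)$ minimize $\tau(Z_{i,\rho})$ over $i$, and put

$$
b_\rho^2=\sum_{\sigma\in\mathcal J\setminus\{\rho\}}\|Z_{j(\sigma),\rho}\|^2.
$$

Let $\mathcal G$ be the event that the $j(\rho)$ are distinct and

$$
(k^2-1)\,b_\rho^{\,k-1}\,\tau(Z_{j(\rho),\rho})<1\qquad\text{for all }\rho\in\mathcal J. \tag{11}
$$

On $\mathcal G$, the process assigns $\rho$ to head $j(\rho)$ at time $s(\rho)=\tau(Z_{j(\rho),\rho})/\kappa_\rho$.

**Lemma C.2.** *There is $H_0(G,m,\delta)$ such that $\Pr(\mathcal G)\ge1-\delta$ for all $H\ge H_0$ and all $k\ge2$.*

*Proof.* The $j(\rho)$ are independent and uniform, so they are distinct with probability at least $1-R^2/H$. For $\sigma\ne\rho$, the index $j(\sigma)$ is independent of the $\rho$-components. Hence $\mathbb E\,b_\rho^2\le2Rn_\rho^2m^2$. By Markov's inequality, all $b_\rho$ are at most some $\bar b(G,m,\delta)>0$ with probability at least $1-\delta/2$.

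Put $\Lambda=16\bar b$. For a Gaussian pair $z=(A,D)$, consider the event that $A$ has spectral radius at least $\Lambda$ and

$$
\|A\|\le2\Lambda,\qquad\|D\|\le2\Lambda,\qquad\operatorname{Re}\operatorname{Tr}(DA^k)\ge\Lambda\|A^k\|.
$$

Its probability is positive. It does not depend on $k$, because $D$ is independent of $A$ and rotation invariant. On this event $U(z)\ge\Lambda^{k+1}$, so (10) gives

$$
(k^2-1)\tau(z)\le\|z\|^2/U(z)\le8\Lambda^{1-k}<\bar b^{\,1-k}.
$$

As $H\to\infty$, with probability tending to one uniformly in $k$, every $\rho\in\mathcal J$ has a head in this event. This gives (11). The bounds depend on $x$ only through $\mathcal J$, for which there are finitely many choices. ∎

### C.2 Basic Estimates

Fix $Z$ as in Lemma C.1, and in $\mathcal G$ if $p=0$. The limiting process and Theorem 4.5 define $s_q$, $i_q$, $\rho_q$ and $\Theta^q$. Constants $C,c>0$ may depend on $Z$ and $k$, but not on $\alpha$. The notation $o(1)$ refers to $\alpha\to0$. Write $r_i=\|\theta_i\|$ and $\Phi^{\mathcal B}=\sum_{i\in\mathcal B}\phi(\theta_i)$.

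**Energy.** At stage $q$, put $y^{\rm old}=y-y^{\mathcal P}=\Phi(\Theta^q)$ and $\mathcal L_q=\mathcal L(\Theta^q)$. Since $y^{\rm old}\perp y^{\mathcal P}$,

$$
\mathcal L-\mathcal L_q=\tfrac12\|\Phi-y^{\rm old}\|^2-\sum_i\mathcal U(\theta_i), \tag{12}
$$

$$
\dot\theta_i=r_i^{-p}\Big(\nabla\mathcal U(\theta_i)+O\big(r_i^k\|\Phi-y^{\rm old}\|\big)\Big). \tag{13}
$$

The loss decreases, so $\Phi$ is bounded and $\|\dot\theta_i\|\le Cr_i^{\nu+1}$. In particular, *a head of size $O(\alpha)$ moves by $o(\alpha)$ in any time $o(\alpha^{-\nu})$.*

**Counting letters.** Let $N_\sigma(w)$ be the number of letters of $w$ that belong to $\sigma$. The coefficient $\phi_w$ is homogeneous of degree $N_\sigma(w)$ in $\theta_\sigma$. For any set $\mathcal B$ of heads, Euler's identity and completion of the square give

$$
\begin{aligned}
\frac12\sum_{i\in\mathcal B}r_i^p\frac d{dt}\|\theta_{i,\sigma}\|^2
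&=\sum_wN_\sigma(w)\operatorname{Re}\overline{\Phi^{\mathcal B}_w}\big(y_w-\Phi_w^{\mathcal B}-\Phi_w^{\mathcal B^c}\big)\\
&\le(k+1)\kappa_\sigma\sum_{i\in\mathcal B}\|\theta_{i,\sigma}\|^{k+1}+\frac14\sum_wN_\sigma(w)|\Phi^{\mathcal B^c}_w|^2.
\end{aligned} \tag{14}
$$

For $\sigma\in\mathcal P$, put $a_\sigma^2=\sum_{i\in\mathcal A}r_i^p\|\theta_{i,\sigma}\|^2$. As long as the norms of the active heads are bounded above and away from zero, (14) implies

$$
\frac d{dt}a_\sigma^2\le C\big(\|\dot\Theta_{\mathcal A}\|+\kappa_\sigma a_\sigma^{k-1}\big)a_\sigma^2+C\sum_wN_\sigma(w)|\Phi_w^{\mathcal D}|^2. \tag{15}
$$

**Path length.** Let $\mathcal N$ be a small ball about $\Theta^q$ on which the gradient inequality holds for $\mathcal L$ and the active heads stay away from zero. There, $-\dot{\mathcal L}\ge c\|\nabla\mathcal L\|^2$ and $\|\dot\Theta_{\mathcal A}\|\le C\|\nabla\mathcal L\|$. If the trajectory lies in $\mathcal N$ on $[t_0,t_1]$, then

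$$
\int_{t_0}^{t_1}\|\nabla\mathcal L\|\,dt\le C\max_{t\in\{t_0,t_1\}}|\mathcal L(t)-\mathcal L_q|^{1-\vartheta},\qquad\mathcal L(t_1)-\mathcal L_q\le\frac C{t_1-t_0}. \tag{16}
$$

The first bound follows by differentiating $\operatorname{sgn}(\mathcal L-\mathcal L_q)|\mathcal L-\mathcal L_q|^{1-\vartheta}$. The second follows from $\dot{\mathcal L}\le-c(\mathcal L-\mathcal L_q)^2$.

### C.3 The Induction

The claimed limits do not depend on how $\alpha\to0$. It therefore suffices to show that every sequence $\alpha\to0$ has a subsequence along which the conclusions hold. We prove the following by induction, passing to subsequences as needed.

**Hypothesis $I_q$.** There are times $T_q$ with $\alpha^\nu T_q\to s_q$ such that:

- $\Theta(T_q)\to\Theta^q$.
- For $i\in\mathcal D$, we have $\theta_i(T_q)/\alpha\to z_i(s_q)$, and $\theta_i=O(\alpha)$ on $[0,T_q]$.
- For $\sigma\in\mathcal P$, we have $a_\sigma(T_q)=O(\alpha)$.

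Hypothesis $I_0$ holds with $T_0=0$. Assume $I_q$ with $q<R$.

**Step 1: The plateau.** Fix $s\in(s_q,s_{q+1})$ and a large constant $\Lambda$. Follow the flow from $T_q$ to $\alpha^{-\nu}s$. Stop early if $\Theta$ leaves $\mathcal N$, if some $a_\sigma$ reaches $\Lambda\alpha$, or if a dormant $\theta_i/\alpha$ leaves a fixed compact neighborhood of $z_i([s_q,s])$ that avoids $0$.

Before stopping, (12) gives $-O(\alpha^{k+1})\le\mathcal L-\mathcal L_q\le o(1)$ and $\|\Phi-y^{\rm old}\|=o(1)$. By (16), the active heads travel a distance $o(1)$. By (13), the rescaled dormant heads solve an $o(1)$ perturbation of (9), so they converge uniformly to $z_i$.

It remains to bound $a_\sigma$. The last term of (15) has integral $O(\alpha^{2k+2-\nu})=o(\alpha^2)$.

- If $p>0$ or $\kappa_\sigma=0$, then $\int\kappa_\sigma a_\sigma^{k-1}dt=O(\kappa_\sigma\alpha^p)=o(1)$. Grönwall's inequality gives $a_\sigma\le a_\sigma(T_q)+o(\alpha)$.
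- If $p=0$ and $\sigma\in\mathcal J$, apply (14) from time $0$ to $\mathcal B=\{j(\sigma'):\sigma'\in\mathcal J\setminus\{\sigma\}\}$. This set contains $\mathcal A$, so its complement has been $O(\alpha)$ throughout. In rescaled time, $b^2=\alpha^{-2}\sum_{i\in\mathcal B}\|\theta_{i,\sigma}\|^2$ satisfies
$$
\tfrac12(b^2)'\le(k+1)\kappa_\sigma b^{k+1}+o(1),\qquad b(0)=b_\sigma.
$$
The comparison equation without the error has lifetime $1/((k^2-1)\kappa_\sigma b_\sigma^{k-1})$. By (11), this exceeds $s(\sigma)\ge s_{q+1}$.

In both cases $a_\sigma\le\Lambda\alpha/2$ for small $\alpha$, with $\Lambda$ independent of $s$. So the flow does not stop early, and $\Theta(\alpha^{-\nu}s)\to\Theta^q$.

**Step 2: The escape.** Put $j=i_{q+1}$, $\rho=\rho_{q+1}$, $r=r_j$ and $\hat\theta=\theta_j/r$. Let $\xi$ be the limiting direction of $z_j$. Letting $s\uparrow s_{q+1}$ sufficiently slowly in Step 1 gives times $T'$ with $\alpha^\nu T'\to s_{q+1}$, at which

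$$
\Theta\to\Theta^q,\qquad r/\alpha\to\infty,\qquad\hat\theta\to\xi,\qquad\mathcal L-\mathcal L_q\le C\alpha^\nu.
$$

The last bound comes from (16). At these times, the other dormant heads equal $\alpha z_i(s_{q+1})+o(\alpha)$, and all pending components except $\theta_{j,\rho}$ are $O(\alpha)$.

The point $\xi$ is a local maximum of $\mathcal U$ on the unit sphere of the head. Indeed, if the components other than $\rho$ have small total squared norm $u$, then

$$
\mathcal U\le\kappa_\rho u_*(1-u)^{(k+1)/2}+Cu^{(k+1)/2}\le\kappa_\rho u_*.
$$

Choose a spherical neighborhood $\mathcal N'$ of $\xi$ on which $\mathcal U(\xi)/2\le\mathcal U\le\mathcal U(\xi)$ and the gradient inequality holds. Increasing $\vartheta$ if necessary, we use the same exponent as in (16). Put $\gamma=\min(1,\nu(1-\vartheta))$.

Fix a new large $\Lambda$ and a small $\varepsilon$. Follow the flow from $T'$ until $r=\varepsilon$, stopping early if any of these conditions fails:

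$$
\begin{gathered}
\Theta\in\mathcal N,\qquad\hat\theta\in\mathcal N',\qquad r\ge r(T')/2,\qquad a_\rho\le\Lambda\alpha+r^2,\\
r_i,\ a_\sigma,\ \|\theta_{j,\sigma}\|\le\Lambda\alpha\qquad(i\in\mathcal D\setminus\{j\},\ \sigma\in\mathcal P\setminus\{\rho\}).
\end{gathered} \tag{17}
$$

Below, $C$ is independent of $\Lambda$ and $\varepsilon$ once $\alpha$ is small.

*The radius.* Under (17), all pending components are $O(r)$. By (12), both $\|\Phi-y^{\rm old}\|^2$ and $|\mathcal L-\mathcal L_q|$ are at most $Cr^\nu$. In the time $d\tilde t=r^\nu dt$, equation (13) becomes

$$
\frac{d\log r}{d\tilde t}=(k+1)\mathcal U(\hat\theta)+O(r^{\nu/2}),\qquad\frac{d\hat\theta}{d\tilde t}=\nabla_{\rm sph}\,\mathcal U(\hat\theta)+O(r^{\nu/2}). \tag{18}
$$

For small $\varepsilon$, the radius increases, with $d\tilde t\asymp dr/r$ and $dt\asymp r^{-\nu-1}dr$. The elapsed time is $O(r(T')^{-\nu})=o(\alpha^{-\nu})$. Thus the other dormant heads move by $o(\alpha)$.

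*The direction.* Put $F=\mathcal U(\xi)-\mathcal U(\hat\theta)+r^\nu$ and $\Gamma=\|\nabla_{\rm sph}\,\mathcal U(\hat\theta)\|+r^{\nu/2}$. By (18) and the gradient inequality,

$$
\frac{dF}{d\tilde t}\le-c\Gamma^2+Cr^\nu,\qquad r^{\nu\vartheta}\le F^\vartheta\le C\Gamma.
$$

Hence $\frac d{d\tilde t}F^{1-\vartheta}\le-c\Gamma+Cr^\gamma$. The speed of $\hat\theta$ is at most $C\Gamma$, and $F(T')=o(1)$. Integrating, and using (16) for the active heads, we get

$$
\|\hat\theta-\xi\|\le o(1)+Cr^\gamma,\qquad\int_{T'}^t\|\dot\Theta_{\mathcal A}\|\le Cr^\gamma. \tag{19}
$$

*The pending components.* For every $\sigma\in\mathcal P$,

$$
\int a_\sigma^{k-1}dt\le C\int\Big(\frac{\Lambda\alpha}r+r\Big)\frac{dr}r\le o(1)+C\varepsilon.
$$

So the Grönwall factor in (15) is bounded. For $\sigma=\rho$, the source term is $O(r^{2k+2})$, with integral $O(r^{k+3})$. Thus $a_\rho\le C\alpha+Cr^{5/2}$. For $\sigma\neq\rho$, the source term is $O(r^{2k}\Lambda^2\alpha^2)$. Thus $a_\sigma\le C\alpha+C\varepsilon\Lambda\alpha$.

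Finally, on words containing a letter of $\sigma\in\mathcal P\setminus\{\rho\}$, we have $\Phi_w=O(\Lambda\alpha)$. Only such words enter the gradient with respect to $\theta_{j,\sigma}$, so

$$
\|\dot\theta_{j,\sigma}\|\le Cr^{-p}\big((\Lambda\alpha)^k+r^k\Lambda\alpha\big).
$$

Since $r^{-p}dt\asymp r^{-k}dr$, this component moves by at most $(o(1)+C\varepsilon)\Lambda\alpha$.

For large $\Lambda$ and small $\varepsilon$, these bounds keep every condition in (17) strict. The flow therefore reaches $r=\varepsilon$, at a time $T''$ with $\alpha^\nu T''\to s_{q+1}$. Also $T''-T'\to\infty$, because $r(T')\to0$.

**Step 3: Alignment.** Pass to a subsequence along which $\Theta(T'')$ converges. Then $\Theta(T''+t)$ converges locally uniformly on $t\le0$ to a solution $\bar\Theta$ of (4). In this step all quantities refer to $\bar\Theta$.

By Step 2, the dormant heads other than $j$ vanish, as do all components in $\mathcal P\setminus\{\rho\}$. Moreover, $a:=a_\rho\le r^2$, and (18) and (19) hold without the $o(1)$ term and with $T'=-\infty$. As $t\to-\infty$, we have $r\to0$ and $\bar\Theta\to\Theta^q$. We show that head $j$ lies in $E$ and that the active heads do not move.

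Let $\Pi$ be the orthogonal projection onto $E$, and define

$$
\beta=\|\hat\theta-\Pi\hat\theta\|,\qquad\bar\beta(t)=\sup_{t'\le t}\beta(t'),\qquad e=\Phi^{\mathcal A}-y^{\rm old},\qquad\chi=\phi(\theta_j)-\phi(\Pi\theta_j).
$$

Then $\|\chi\|\le Cr^{k+1}\beta$, and $a$, $e$, $\beta$ tend to zero as $t\to-\infty$. The residual is $y-\Phi=y'-e-\chi$. Here $y'=y^{\mathcal P}-\phi(\Pi\theta_j)$ is bounded and supported on cycles of pending irreps.

First, repeat the derivation of (15) with $y'$ in place of $y$ and $\chi$ in place of $\Phi^{\mathcal D}$. This gives

$$
\frac d{dt}a^2\le C\big(\|\dot\Theta_{\mathcal A}\|+a^{k-1}\big)a^2+C\|\chi\|^2.
$$

The coefficient of $a^2$ is integrable on $(-\infty,0]$. Hence $a^2\le Cr^{k+3}\bar\beta^2$.

Second, let $J$ be the real Jacobian of $\Phi^{\mathcal A}$, and let $\eta$ be the bounded positive diagonal matrix of active learning rates. Then $\dot e=J\eta J^\top(y'-e-\chi)$ and $J^\top y'=O(a^k)$. Completing the square,

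$$
\frac d{dt}\|e\|^2\le C\|J^\top(y'-\chi)\|^2\le Cr^{k+3}\bar\beta^2.
$$

Since $k+3-\nu\ge4$, integration gives $\|e\|\le Cr^2\bar\beta$.

Third, $\dot\theta_j=r^{-p}\big(-\nabla\ell(\theta_j)+O(r^k\|e\|)\big)$. Put $\theta^\perp=\theta_j-\Pi\theta_j$. By Theorem 4.5, $\theta^\perp$ is orthogonal to $\nabla\ell(\Pi\theta_j)$. On the segment from $\Pi\theta_j$ to $\theta_j$,

$$
-\nabla^2\ell=r^{k-1}\big(\nabla^2\mathcal U(\xi)+O(r^\gamma)\big).
$$

Because $\xi\in E$ is a spherical local maximum, $\nabla^2\mathcal U(\xi)\le\lambda:=(k+1)\mathcal U(\xi)$ on $E^\perp$. Consequently,

$$
\frac12\frac d{d\tilde t}\|\theta^\perp\|^2\le(\lambda+Cr^\gamma)\|\theta^\perp\|^2+Cr\|e\|\,\|\theta^\perp\|.
$$

By (18), $d\log r/d\tilde t=\lambda+O(r^\gamma)$. The leading terms therefore cancel in the equation for $\beta=\|\theta^\perp\|/r$, leaving

$$
\frac{d\beta^2}{d\tilde t}\le Cr^\gamma\beta^2+C\|e\|\beta\le Cr^\gamma\bar\beta^2.
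$$

Integrating from $-\infty$ gives $\bar\beta^2\le Cr^\gamma\bar\beta^2$.

So for all sufficiently negative $t$, we have $\beta=a=0$ and $e=0$. The active heads then have zero gradient, and they equal their values in $\Theta^q$. The set of parameters that agree with $\Theta^q$ outside head $j$ and have $\theta_j\in E$ is invariant, by the same gradient computation and Theorem 4.5. Hence $\bar\Theta$ stays in this set for all time. By Theorem 4.5, it converges to $\Theta^{q+1}$ with finite length.

**Step 4: The drop.** Choose $L_\alpha\to\infty$ slowly enough that three things hold:

- $L_\alpha=o(\alpha^{-\nu})$.
- $\Theta(T''+t)-\bar\Theta(t)\to0$ uniformly on $[0,L_\alpha]$.
- The path length of $\Theta$ on this interval stays bounded.

This is possible by continuous dependence on initial conditions. Put $T_{q+1}=T''+L_\alpha$. Then $\Theta(T_{q+1})\to\Theta^{q+1}$, and the remaining dormant heads have moved by $o(\alpha)$.

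On this interval head $j$ is bounded away from zero, so (15) applies with $\mathcal A\cup\{j\}$ as the active set. Since $L_\alpha\alpha^{k-1}\to0$, Grönwall's inequality keeps the remaining pending components at $O(\alpha)$. This proves $I_{q+1}$.

**Step 5: Convergence.** At $q=R$ we have $\mathcal L_R=0$ and $\mathcal L(T_R)=o(1)$. The map $\theta_i\mapsto r_i^p\theta_i$ is a homeomorphism, and

$$
\Big\|\frac d{dt}(r_i^p\theta_i)\Big\|\le(1+p)\|\nabla\mathcal L\|.
$$

By (16), these coordinates travel a total distance $o(1)$ after $T_R$ while $\Theta\in\mathcal N$. For small $\alpha$, the trajectory therefore never leaves $\mathcal N$. It stays within $o(1)$ of $\Theta^R$ and converges. Its limit has zero loss by the second bound in (16).

Together with Lemmas C.1 and C.2, this proves Theorem 4.2. ∎

## Appendix D. Proofs for Section 5

**Proof of Corollary 5.1.** By Lemma C.2, $s(\rho)=\min_i\tau(Z_{i,\rho})/\kappa_\rho$ with probability tending to one. The squared norm of $Z_{i,\rho}$ has a Gamma distribution of scale one and is independent of its direction. Thus $\max_i\|Z_{i,\rho}\|^2/\log H\to1$ in probability. The same holds for the maximum over the positive fraction of heads whose direction has $U\ge(1-\varepsilon)u_*$. Apply both bounds in (10) and let $\varepsilon\to0$. ∎

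**Proof of Corollary 5.2.** The formula follows from (5). Given unit complex numbers $\omega_\rho$, replace $(A_\rho,D_\rho)$ by $(\omega_\rho A_\rho,\omega_\rho^{-k}D_\rho)$ in every head. This map preserves the law of $Z$, the utility, the activation times and the event $\mathcal G$. It multiplies $\zeta_\rho$ by $\omega_\rho$. The vector of phases is therefore Haar distributed on the torus. ∎

**Proof of Proposition 5.3.** Restrict $\Phi=y$ to words whose letters all belong to $\rho$. Arrange the coefficients in a matrix, with rows indexed by the letters in even positions and columns by those in odd positions.

Among the $k+1$ cyclically adjacent pairs of positions, let $b\ge k$ be the number with opposite parity. Fixing the $b$ hidden indices between these pairs factors a head's trace into a function of the row and a function of the column. Each head thus contributes rank at most $m^b$. The target contains a nonzero multiple of the identity matrix of size $n_\rho^b$, indexed by the irrep indices between the same pairs. Hence $H\ge(n_\rho/m)^b\ge(n_\rho/m)^k$. ∎
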